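# A Short Proof of the Oracle Property for Penalized Selection of Fixed and Random Effects

Claude

*Autonomous unpublished manuscript*

**Summary.** Ibrahim, Zhu, Garcia, and Guo (2011) established root-n consistency, sparsity, and asymptotic normality for maximum penalized likelihood estimators in mixed effects models. We derive all three properties from one linearization of the score and one observation: at a maximum, nothing is gained by moving a block of parameters toward its true value. The dimension is fixed, the likelihood satisfies classical smoothness conditions, and the penalty conditions cover SCAD and the adaptive LASSO with their usual tuning rates. For a suitable local maximizer, only the information matrix of the true submodel has to be nonsingular. The same argument covers every global maximizer if the true value is well separated, the full information matrix is nonsingular, and the penalty meets a further condition that both of these penalties satisfy. When the nonzero random effects come first and have a nonsingular covariance, nonsingularity of the information may instead be imposed in the covariance parametrization.

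**Key words:** Adaptive LASSO; Cholesky factor; First-order condition; Mixed effects; SCAD.

## 1. Introduction

Choosing a mixed effects model means deciding which covariates enter the mean and which coefficients vary between subjects. Ibrahim et al. (2011) make both decisions at once by penalizing each fixed effect and each row of the Cholesky factor of the random effects covariance. They use the smoothly clipped absolute deviation penalty (SCAD; Fan and Li, 2001) and the adaptive LASSO (ALASSO; Zou, 2006). Their main result, Theorem 1, is the oracle property: under regularity conditions, the estimator is root-n consistent, sets the null effects to zero, and is asymptotically normal in the remaining coordinates.

Results of this kind are usually proved in one of three ways. Fan and Li (2001) use three expansions: the criterion on a sphere of radius $Cn^{-1/2}$, its partial derivatives uniformly over the enclosed ball, and the likelihood equation. Zou (2006), following Knight and Fu (2000), finds the weak limit of the rescaled criterion, applies a convergence theorem for minimizers, and then obtains exact zeros from the Karush–Kuhn–Tucker conditions. Fan and Lv (2011) and Gauss and Nagler (2026), who also allow the dimension to grow, solve a problem restricted to the true submodel and then verify that its solution solves the full problem.

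The proof given here uses a single expansion. It needs no expansion of the criterion, no limiting process, no subgradients, and no sufficient condition for a local maximum. Rows of the Cholesky factor are treated exactly like scalar coefficients, and local and global maximizers are treated together.

The ingredients are known. The closest argument is that of Loh and Wainwright (2015), who test the first-order optimality inequality at the true parameter and obtain error bounds proportional to the penalty parameter. Gauss and Nagler (2026) use a similar radial inequality for existence and rates. Our sparsity step is a form of Zou's (2006) argument, and the consistency of global maximizers follows Wald (1949). The saving comes from applying the optimality inequality one block at a time. The signs of the resulting inequalities give the root-n rate, and their sizes give the exact zeros.

Ibrahim et al. place their conditions (C1)–(C7), and the limiting mean and covariance, in a Web Appendix to which we did not have access. We therefore state our conditions in full and do not claim a line-by-line match with theirs. Ours are modeled on those of Fan and Li (2001) and on our recollection of those in the companion paper of Garcia, Ibrahim, and Zhu (2010). Two of our penalty conditions are uniform versions of conditions often stated pointwise. Both hold for SCAD and ALASSO, and we show that the corresponding conclusions can fail under the pointwise versions.

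Section 2 gives the model and the conditions, and Section 3 states the results. Section 4 examines the conditions through examples, and Section 5 contains a brief discussion. The proofs are in the Appendix.

## 2. Penalized Selection of Mixed Effects

### 2.1 Model Formulation

For independent subjects $i=1,\dots,n$, the law of the response $y_i$ given $b_i\sim N_q(0,I_q)$ depends on the linear predictor $X_i\beta+Z_i\Gamma b_i$ and on a nuisance parameter $\xi$. Here $\beta\in\mathbb R^p$ and $\Gamma$ is lower triangular. The vector $\gamma_k\in\mathbb R^k$ holds the free entries of row $k$ of $\Gamma$, and $D=\Gamma\Gamma^T$. The parameter $\theta=(\beta,\gamma,\xi)\in\Theta$ has fixed dimension and true value $\theta^*$. The observed data log-likelihood is $\ell=\sum_i\ell_i$.

Number the penalized blocks as $\theta_j=\beta_j$ for $j\le p$ and $\theta_{p+k}=\gamma_k$ for $k\le q$. The penalized likelihood is

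$$PL(\theta)=\ell(\theta)-n\sum_{j=1}^{p+q}\phi_j(\|\theta_j\|).$$

Each $\phi_j=\phi_{\lambda_j}$ is nondecreasing on $[0,\infty)$, vanishes at $0$, and is differentiable on $(0,\infty)$. The penalty parameters $\lambda_j$ depend on $n$ and may depend on the data.

Call block $j$ *null* if $\theta_j^*=0$ and *active* otherwise, and put $t_j=\|\theta_j^*\|$. The subvector $\theta_{(1)}=(\beta_{(1)},\gamma_{(1)},\xi)$ collects the active blocks and $\xi$, and $\theta_{(2)}=(\beta_{(2)},\gamma_{(2)})$ collects the null blocks. Other vectors and matrices are partitioned in the same way.

### 2.2 Regularity Conditions

The following four conditions are used throughout.

**(R1)** $\Theta$ is compact and imposes no constraint near $\theta^*$, except possibly $\Gamma_{kk}\ge0$ on null rows. The function $\ell$ is continuous on $\Theta$ and three times continuously differentiable on a fixed ball $U$ centered at $\theta^*$.

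**(R2)** $n^{-1/2}\partial\ell(\theta^*)\to_d N(0,B)$ and $-n^{-1}\partial^2\ell(\theta^*)\to_p A$, where $A_{11}$ is positive definite. The third derivatives of $\ell/n$ are $O_p(1)$ uniformly on $U$.

**(R3)** For active $j$, $\phi_j'(t_j)=O_p(n^{-1/2})$, and for every sequence $\epsilon_n\downarrow0$,

$$\sup_{0<|t-t_j|\le\epsilon_n}\frac{|\phi_j'(t)-\phi_j'(t_j)|}{|t-t_j|}=o_p(1).$$

**(R4)** For null $j$, $\sqrt n\,\liminf_{t\downarrow0}\phi_j'(t)\to_p\infty$.

Two more conditions are used only for global maximizers.

**(R5)** For each $\epsilon>0$ there is an $\eta>0$ such that, with probability tending to one, $\ell(\theta)\le\ell(\theta^*)-n\eta$ for all $\theta\in\Theta$ with $\|\theta-\theta^*\|\ge\epsilon$.

**(R6)** For active $j$, $\phi_j(t_j)=o_p(1)$. For null $j$ and each $M>0$, $\sqrt n\,\inf_{0<t\le M/\sqrt n}\phi_j'(t)\to_p\infty$.

Under (R1), $PL$ is upper semicontinuous, so it attains its maximum on every nonempty compact subset of $\Theta$. Maximizers are understood to be chosen measurably.

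## 3. Theoretical Results

Let $a_n$ be the gradient of $\sum_{j\text{ active}}\phi_j(\|\theta_j\|)$ with respect to $\theta_{(1)}$ at $\theta^*$. Its $j$th block is $\phi_j'(t_j)\theta_j^*/t_j$, and its $\xi$ block is zero.

**Theorem 1.** *Assume (R1)–(R4).*

*(a) There is an estimator $\hat\theta$ that is a local maximizer of $PL$ with probability tending to one and has the following properties.*

- *(i) Root-n consistency: $\hat\theta-\theta^*=O_p(n^{-1/2})$.*
- *(ii) Sparsity: $P(\hat\beta_{(2)}=0,\ \hat\gamma_{(2)}=0)\to1$.*
- *(iii) Asymptotic normality:*
$$\sqrt n\,\bigl(\hat\theta_{(1)}-\theta_{(1)}^*+A_{11}^{-1}a_n\bigr)\to_d N\bigl(0,\ A_{11}^{-1}B_{11}A_{11}^{-1}\bigr).$$

*(b) If also (R5) and (R6) hold and $A$ is positive definite, then every global maximizer of $PL$ on $\Theta$ satisfies (i)–(iii).*

Ibrahim et al. define their estimator as an argmax, but describe their theorem as asserting the existence of a root-n estimator. Theorem 1 covers both readings. By (i) and (ii), the selected model is the true one with probability tending to one. If $\sqrt n\,a_n\to_p0$ and the information identity $A_{11}=B_{11}$ holds, then $\sqrt n(\hat\theta_{(1)}-\theta^*_{(1)})$ has the limit $N(0,A_{11}^{-1})$, as for maximum likelihood in the true submodel.

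It matters that part (a) asks only for $A_{11}$ to be nonsingular. The likelihood depends on $\Gamma$ through $D$, so it is even in $\Gamma_{qq}$. If the last row is null, the score for $\Gamma_{qq}$ vanishes at $\theta^*$. Then $B$ is singular, and so is $A$ whenever $A=B$. This degeneracy is known (Ekvall and Bottai, 2022). The next result is a supplement that covers global maximizers in this case.

**Theorem 2.** *Assume (R1)–(R6). Suppose that the active rows of $\Gamma^*$ are the first $q_1$ and have positive diagonal entries. Write $\ell(\theta)=\tilde\ell(\psi)$, where $\psi=(\beta,\operatorname{vech}D,\xi)$. On the part of a fixed ball about $\psi^*$ where $D$ is positive semidefinite, suppose that $\tilde\ell$ is three times continuously differentiable and that the third derivatives of $\tilde\ell/n$ are uniformly $O_p(1)$. Suppose finally that $\partial\tilde\ell(\psi^*)=O_p(\sqrt n)$ and that $-n^{-1}\partial^2\tilde\ell(\psi^*)$ converges in probability to a fixed positive definite matrix. Then every global maximizer of $PL$ satisfies (i)–(iii), even if $A$ is singular.*

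For example, the balanced Gaussian random intercept model with at least two observations per subject has nonsingular information in $\psi$ when the intercept variance is zero. Yoshida and Yoshida (2022) address the boundary differently, by penalizing variance components without reparametrizing.

## 4. Examples

### 4.1 The SCAD and ALASSO Penalties

For SCAD, $\phi_j'=\lambda_j$ on $(0,\lambda_j]$, $\phi_j'=0$ beyond $3.7\lambda_j$, and $\phi_j(t)\le\lambda_jt$. Hence (R3), (R4), and (R6) hold if $\lambda_j\to_p0$ on active blocks and $\sqrt n\lambda_j\to_p\infty$ on null blocks. In this case $a_n=0$ with probability tending to one.

For ALASSO, $\phi_j(t)=\lambda_jt$, with the adaptive weight included in $\lambda_j$. The three conditions hold if $\sqrt n\lambda_j=O_p(1)$ on active blocks and $\sqrt n\lambda_j\to_p\infty$ on null blocks.

### 4.2 Dominated Likelihoods

Conditions (R2) and (R5) concern only the unpenalized likelihood, and they follow from the usual moment conditions. Let each $\ell_i$ be three times continuously differentiable on a convex open set containing $\Theta$. On that set, let $|\ell_i|$, $\|\partial\ell_i\|^2$, and the absolute third derivatives be bounded by $G_i$, where

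$$\lim_{K\to\infty}\sup_n\,n^{-1}\sum_{i=1}^nE\{G_i1(G_i>K)\}=0.$$

Suppose that the scores at $\theta^*$ have mean zero and average covariance tending to $B$, and that the average Hessian converges as in (R2). The display implies Lindeberg's condition, which gives the normal limit. Markov's inequality gives $n^{-1}\sum_iG_i=O_p(1)$, which bounds the third derivatives. Thus (R2) holds.

Truncation and Chebyshev's inequality give $(\ell-E\ell)/n\to_p0$ at each $\theta$. This function has an $O_p(1)$ Lipschitz constant, so the convergence is uniform on $\Theta$. Thus (R5) follows from the identification condition

$$\limsup_n\sup_{\theta\in\Theta,\ \|\theta-\theta^*\|\ge\epsilon}n^{-1}E\{\ell(\theta)-\ell(\theta^*)\}<0\qquad\text{for each }\epsilon>0.$$

### 4.3 Why Uniformity Is Needed

Let the $y_i$ be independent $N(\beta,1)$ variables, with $\Theta=[-2,2]$.

Condition (R3) cannot be replaced by conditions on $\phi'$ and $\phi''$ at the true value alone. Take $\beta^*=1$ and $\phi'(t)=n^{-1/2}w\{\sqrt n(t-1)\}$, where $w(u)=u_+^3/(1+u_+^3)$. Then $\phi'(1)=\phi''(1)=0$ and $PL$ is strictly concave. With probability tending to one, $u=\sqrt n(\hat\beta-1)$ solves $u+w(u)=\sqrt n(\bar y-1)$. Its limit law agrees with $N(0,1)$ on the negative half-line but not on the positive half-line, so it is not normal.

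For global maximizers, (R6) cannot be replaced by (R4). Take $\beta^*=0$ and $\phi(t)=n^{-9/4}(1-e^{-n^2t})$. Then $\phi'(0+)=n^{-1/4}$, so (R4) holds. However, $PL(\bar y)-PL(0)\ge n\bar y^2/2-n^{-5/4}$, which is positive with probability tending to one. The global maximizer is therefore not sparse.

## 5. Discussion

The proof of Theorem 1 uses the mixed model only through the smoothness of its likelihood and the division of $\theta$ into disjoint blocks. Other disjoint groupings of the fixed effects, and different penalties on different blocks, need no change.

Like the original theorem, our results concern a fixed dimension and a fixed true value. Oracle limits are not uniform in the true value (Pötscher and Leeb, 2009). We have not revisited the separate result of Ibrahim et al. on choosing $\lambda$ by the $IC_Q$ criterion.

## Appendix: Proofs

Statements below are made on events whose probability tends to one. We write $h=\hat\theta-\theta^*$, and $c$ and $C$ denote positive constants.

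### A.1 Proof of Theorem 1

*The estimator.* In each part, $\hat\theta$ maximizes $PL$ over a compact set $\Theta_n$. For (a), let $\kappa_n$ be the minimum of $1$ and the numbers $\liminf_{t\downarrow0}\phi'_j(t)$ for null $j$. Choose $\rho_n\in(0,n^{-1/2}]$ so that $\phi_j'\ge\kappa_n/2$ on $(0,\rho_n]$ for all null $j$, and set

$$\Theta_n=\{\theta\in\Theta:\ \|\theta_{(1)}-\theta^*_{(1)}\|\le n^{-1/4},\ \|\theta_{(2)}\|\le\rho_n\}.$$

For (b), set $\Theta_n=\Theta$. Then $PL(\hat\theta)\ge PL(\theta^*)$ and (R6) give $\ell(\hat\theta)\ge\ell(\theta^*)-o_p(n)$, so $\hat\theta$ is consistent by (R5). In both parts, $h=o_p(1)$.

*The expansion.* Let

$$L(\theta)=\ell(\theta)/n-\sum_{j\text{ active}}\phi_j(\|\theta_j\|),\qquad s=\partial L(\theta^*),\qquad v=\partial L(\hat\theta).$$

An active penalty has gradient $\phi_j'(\|\theta_j\|)\,\theta_j/\|\theta_j\|$. By (R3), and because $\theta_j/\|\theta_j\|$ is Lipschitz near $\theta_j^*$, this gradient changes by $o_p(\|h\|)$ between $\theta^*$ and $\hat\theta$. Taylor's theorem for $\partial\ell$ and (R2) now give

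$$v=s-Ah+o_p(\|h\|),\qquad s=O_p(n^{-1/2}).\tag{1}$$

*The inequality.* Move $\hat\theta_{(1)}$, or one null block $\hat\theta_j=h_j\ne0$, straight toward its true value. The point stays in $\Theta_n$, so the one-sided derivative of $PL$ along the move is nonpositive. That is,

$$h_{(1)}^Tv_{(1)}\ge0,\qquad h_j^Tv_j\ge\|h_j\|\,\phi_j'(\|h_j\|)\ge0\quad(j\text{ null},\ h_j\ne0).\tag{2}$$

*Proof of (i).* In (b), adding the inequalities (2) gives $h^Tv\ge0$. Since $A$ is positive definite, (1) yields

$$\{c-o_p(1)\}\|h\|^2\le O_p(n^{-1/2})\|h\|.$$

In (a), $h_{(2)}=O_p(n^{-1/2})$ by construction. The first inequality in (2) then yields the same display for $h_{(1)}$, using only the positive definiteness of $A_{11}$. In both parts $h=O_p(n^{-1/2})$, and hence $v=O_p(n^{-1/2})$ by (1).

*Proof of (ii).* If a null block has $h_j\ne0$, then (2) and the Cauchy–Schwarz inequality give

$$\sqrt n\,\phi_j'(\|h_j\|)\le\sqrt n\,\|v\|=O_p(1).$$

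In (a), the left side is at least $\sqrt n\kappa_n/2$, which diverges by (R4). In (b), it diverges on $\{\sqrt n\|h\|\le M\}$ for each $M$ by (R6), and $\sqrt n\|h\|$ is tight by (i). In both parts, $P(h_j\ne0)\to0$.

*Proof of (iii).* By (i) and (ii), the two radius constraints in (a) are slack. Thus in both parts $\hat\theta$ is a local maximizer on $\Theta$, with $\theta_{(1)}$ free to move in every direction, so $v_{(1)}=0$. Since $h_{(2)}=0$, equation (1) becomes

$$\sqrt n\,(A_{11}h_{(1)}+a_n)=n^{-1/2}\partial_{(1)}\ell(\theta^*)+o_p(1).$$

Condition (R2) and Slutsky's theorem complete the proof. ∎

### A.2 Proof of Theorem 2

We compare criterion values, as Huang and Xie (2007) do for penalized least squares. As before, (R5) and (R6) give $h=o_p(1)$, so $\delta=\|\psi(\hat\theta)-\psi^*\|=o_p(1)$.

The leading $q_1\times q_1$ blocks satisfy $D_{11}=\Gamma_{11}\Gamma_{11}^T$, and the Cholesky factor with positive diagonal is a smooth function of a positive definite matrix. Hence $\|h_{(1)}\|\le C\delta$. By (R3) and the mean value theorem, the active penalties change by at most $O_p(n^{-1/2})\delta+o_p(\delta^2)$ between $\theta^*$ and $\hat\theta$. Expanding $\tilde\ell$ in the inequality $PL(\hat\theta)\ge PL(\theta^*)$ therefore gives

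$$0\le\sum_{j\text{ null}}\phi_j(\|h_j\|)\le O_p(n^{-1/2})\,\delta-c\,\delta^2\le O_p(n^{-1}).$$

For null $j$, however, (R6) gives

$$n\phi_j(n^{-1/2})\ge\sqrt n\inf_{0<t\le n^{-1/2}}\phi_j'(t)\to_p\infty.$$

Since $\phi_j$ is nondecreasing, $\|h_j\|\le n^{-1/2}$ for every null $j$. Relations (1) and (2) hold as before. Property (i) now follows as in part (a) of Theorem 1, and (ii) and (iii) follow as in part (b). ∎
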